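# Adaptive Play through Replay Buffers: The Sharp Memory-to-Sample Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive play, several learners share a buffer of the last $N$ joint actions, and each best-responds to a random batch of $K$ of them. Young (1993) proved convergence in every weakly acyclic game when $N\ge(L+2)K$, where $L$ is the largest best-reply distance to a strict equilibrium. He left open whether this is best possible. We show that the worst-case ratio $N/K$ is $L/2+O(1)$. In terms of the action sets $A_i$ it is $\sum_i(|A_i|-1)+O(1)$, which can be exponentially smaller than Young's bound. For a fixed number $n\ge3$ of players it is $\Theta\big(L^{(n-2)/(n-1)}(\log L)^{1/(n-1)}\big)$. For two players it is $2$, up to one buffer entry.

## 1. Introduction

Adaptive play (Young, 1993) is a basic model of decentralized learning in games. Past joint actions are kept in a First-In-First-Out (FIFO) memory. In each period, every player draws a batch from this memory and plays a best reply to it. Sampling only part of the memory lets the players escape cycles of miscoordination, and the question is how small that part must be.

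Young showed that a fraction $1/(L+2)$ suffices in every weakly acyclic game. This condition later entered multi-agent reinforcement learning (Wang and Sandholm, 2002). It is demanding, because $L$ can be exponential in the number of players. Weaker conditions are known for two-player coordination games (Young, 1998; Holdahl and van den Nouweland, 2024). We know of no earlier improvement for general games, and of no lower bound that grows with $L$.

Our starting point is the analysis of replay buffers (RBs) by Di Castro Shashua, Mannor and Di Castro (2022). They treat a FIFO buffer of size $N$, with batches of size $K$ drawn without replacement, as a Markov chain and study its ergodicity. Adaptive play is the same process with its output fed back as its input. Convergence then depends on whether old entries can be rebuilt before they are evicted. Young's proof builds each entry of a best-reply path once. We rebuild entries on a schedule, and we construct games in which no schedule is substantially better.

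The paper has three contributions:

1. For any number of players, we find the required ratio $N/K$ up to an additive constant, both in terms of $L$ and in terms of the number of actions.
2. For each fixed $n\ge3$, we find its exact order in $L$. It is sublinear but unbounded.
3. For two players, we show that $N=2K$ always suffices and that $N=2K-2$ does not.

Section 2 gives the setup and Section 3 develops the properties of the buffer. Section 4 states the convergence thresholds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the appendices.

## 2. Setup for Adaptive Play

### 2.1 Game Structure

A game $\Gamma$ has $n\ge 2$ players with finite action sets $A_i$ and payoffs $u_i$. Put
$$M=\sum_{i=1}^n(|A_i|-1).$$
An action of player $i$ is a *best reply to a profile* $y$ if it maximizes $u_i(\cdot,y_{-i})$. A profile is a *strict equilibrium* if each of its actions is the unique best reply to it.

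In a *best-reply path*, each step changes the action of one player, the *mover*, to a best reply to the current profile. The game is *weakly acyclic* if such a path leads from every profile to a strict equilibrium. Let $L_\Gamma$ be the maximum, over profiles, of the length of the shortest such path. We write $[r]=\{1,\dots,r\}$, with $[0]=\emptyset$.

### 2.2 Buffer and Sampling Method

Let $X_t$ be the profile played at time $t$, and let $RB_t=(X_{t-N+1},\dots,X_t)$. Fix $1\le K\le N$. At time $t+1$, each player $i$ independently draws a uniform $K$-subset $J$ of the times in $RB_t$. She plays a maximizer of
$$a\mapsto\frac1K\sum_{s\in J}u_i(a,X_{s,-i}),$$
using a fixed tie-breaking rule that gives every maximizer positive probability.

### 2.3 Convergence Threshold

A *convention* is a buffer holding $N$ copies of a strict equilibrium. Adaptive play *converges* if it reaches a convention almost surely from every initial buffer. Let $N^*(\Gamma,K)$ be the least $N\ge K$ for which it converges. Young's theorem reads
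$$N^*(\Gamma,K)\le(L_\Gamma+2)K.$$

## 3. Replay Buffer Properties

### 3.1 Markovity and Schedules

**Lemma 1 (Markovity and absorption).** *The process $RB_t$ is a finite Markov chain. Adaptive play converges if and only if a convention is reachable from every buffer. In particular, it converges exactly when $N\ge N^*(\Gamma,K)$.*

The next definition removes $K$ from the upper bounds.

**Definition 1 (Schedule).** An *$R$-schedule*, for $R\ge1$, is a finite sequence of profiles with the following property. In each profile after the first, every action is a best reply to one of the preceding $R$ profiles. Different players may use different profiles.

**Lemma 2 (Realizing a schedule).** *If every profile starts an $R$-schedule that ends at a strict equilibrium, then $N^*(\Gamma,K)\le(R+1)K-1$.*

Lemmas 1 and 2 are proved in Appendices A.1 and A.2.

Now fix a weakly acyclic game and a starting profile $y$. Let $F$ map each profile to a fixed choice of simultaneous best replies to it. The orbit of $y$ under $F$ enters a cycle. Pick $x_0$ on this cycle and define a *reference sequence* $(x_j)_{j\in\mathbb Z}$ as follows.

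- For $j\le0$, follow the cycle, so that $x_j=F(x_{j-1})$.
- Let $x_0,\dots,x_\ell$ be a shortest best-reply path to a strict equilibrium, so $\ell\le L_\Gamma$. Write $i_j$ for the mover at step $j$.
- For $j>\ell$, put $x_j=x_\ell$.

Every $x_j$ with $j\le0$ is reachable from $y$ by a 1-schedule, so our schedules may begin at any of them. Consecutive movers differ, since the path is shortest. A player's best replies do not depend on her own current action, and hence
$$\text{the action adopted at step }p\text{ is a best reply to both }x_{p-1}\text{ and }x_p. \tag{1}$$

### 3.2 Refreshing Buffer Entries

Call a step *novel* if its mover adopts an action that she has not used earlier on the path. By (1), a single stored profile can support two consecutive steps.

**Lemma 3 (Refreshing).** *Let $1\le p_1<\dots<p_c$. Suppose that every novel step equals $p_c$, or equals $p_s$ or $p_s+1$ for some $s<c$. Then a $(c+1)$-schedule leads from $x_{-c}$ to $x_\ell$.*

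With few players we can store much less. Let $V\subseteq\mathbb Z$, and give each $j\in V$ a set $P(j)\subseteq V$ of smaller elements, its *parents*. Call $P$ *nested* if $a\in P(j)$ implies $a\in P(j')$ for every $j'\in V$ with $a<j'<j$.

**Lemma 4 (Counting ancestors).** *If $P$ is nested and $|P(j)|\le d$ for all $j$, then at most $\binom{r+d}{d}$ elements are reachable from any given element in at most $r$ parent steps.*

The last lemma supplies the end of a chain repeatedly, at logarithmic cost, although every stored entry keeps expiring.

**Lemma 5 (Supplying a chain).** *For every integer $Q\ge1$ there are sets of integers $D_0,\dots,D_Q\subseteq[2,4Q)$, each containing $2$ and of size at most $3\log_2(2Q)$, such that*
$$o\in D_q,\ q<Q\quad\Longrightarrow\quad o+1\in D_q\cup D_{q+1}.$$

Lemmas 3–5 are proved in Appendices A.3–A.5.

## 4. Convergence of Adaptive Play

### 4.1 Any Number of Players

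**Theorem 1 (General threshold).** *For every weakly acyclic game and every $K$,*
$$N^*(\Gamma,K)\le K\min\Big\{\Big\lfloor \frac{L_\Gamma}{2}\Big\rfloor+3,\ M+2\Big\}-1.$$
*Both terms are sharp up to $O(K)$. For every $K$:*

*(a) for every $L\ge2$, some weakly acyclic game with $L_\Gamma\le L$ has $N^*\ge LK/2$;*

*(b) for every $M\ge3$, some weakly acyclic game with $M$ players and two actions each has $N^*\ge(M-2)K$.*

The proof is in Appendix B. With two actions per player, Theorem 1 asks only for $N\ge(n+2)K-1$, while Young's condition can ask for $\Omega(2^nK)$. To see the latter, take an induced path of length $\Omega(2^n)$ in the $n$-cube (Abbott and Katchalski, 1988). Orient it forward and orient the other edges toward it, breaking ties arbitrarily. Every orientation of the cube is the best-reply graph of a game.

### 4.2 A Fixed Number of Players

The game in Theorem 1(a) has $L$ players. When the number of players is fixed, the order of growth changes.

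**Theorem 2 (Three or more players).** *Fix $n\ge3$ and put*
$$\rho_n(L)=L^{\frac{n-2}{n-1}}(\ln L)^{\frac1{n-1}}.$$
*There are constants $c_n,C_n>0$ such that, for every $L\ge2$:*

*(a) every weakly acyclic $n$-player game with $L_\Gamma\le L$ has $N^*(\Gamma,K)\le C_n\rho_n(L)K$ for all $K$;*

*(b) some such game has $N^*(\Gamma,K)\ge c_n\rho_n(L)K$ for all $K$.*

The proof is in Appendix C. For three players the ratio is $\Theta(\sqrt{L\log L})$. Thus no fixed sampling fraction guarantees convergence in all weakly acyclic three-player games.

**Theorem 3 (Two players).** *Every weakly acyclic two-player game has $N^*(\Gamma,K)\le2K$. For every $K\ge2$, some such game has $N^*(\Gamma,K)\ge2K-1$.*

The proof is in Appendix D. The upper bound is a short adaptation of Young's argument. The lower bound shows that the customary sampling fraction $1/2$ cannot be replaced by a larger constant.

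## 5. Related Work

**Adaptive play analysis:** The Markov chain on histories, and the device of creating a run of $K$ equal profiles by reusing a batch, are due to Young (1993). Lemmas 1 and 2 restate them in the form we need. Young (1998) works with $K\le N/2$ in two-player coordination games. Holdahl and van den Nouweland (2024) show that any $K<N$ suffices in $2\times2$ coordination games. Theorem 3 rules out an extension of their result to all weakly acyclic two-player games.

Hurkens (1995) studies sampling with replacement and proves convergence to minimal curb sets when the memory is long enough. Inertia gives another route to equilibrium (Young, 2004), but it changes the learning rule. Johnston et al. (2023) show that most generic many-player games with a pure equilibrium are weakly acyclic.

**Replay buffer analysis:** Di Castro Shashua et al. (2022) ask which properties of an input process are inherited by a FIFO buffer and its batches. We use their process, with an input generated by the buffer itself. Our lower bounds exhibit closed sets of buffers that this feedback creates.

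**Recomputation:** Our schedules form a pebble game in which pebbles expire. Lemma 5 adapts the binary pebbling used for checkpointing (Griewank, 1992) and for hash-chain traversal (Jakobsson, 2002; Coppersmith and Jakobsson, 2002). Lemma 4 is a form of the binomial bound on weak coloring numbers (Grohe et al., 2018). We prove both for completeness.

## 6. Conclusions

We determined how large a replay buffer adaptive play needs. Young's ratio is too large by an asymptotic factor of two in the worst case, and by a polynomial factor when the number of players is fixed. Our results concern almost sure convergence and give no useful rate. They leave open the additive constants in Theorem 1 and the single case $N=2K-1$ in Theorem 3.

Two further questions remain:

1. **Acyclic games.** If the best-reply graph has no cycles, one application of $F$ followed by round-robin best replies is an $n$-schedule that reaches a strict equilibrium. Hence $N^*\le(n+1)K-1$. Is linear growth in $n$ necessary here?
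2. **Convergence time.** Our schedules have positive but very small probability. Which buffer sizes give fast convergence?

## A. Proofs for Lemmas in Section 3

### A.1 Proof of Lemma 1

The law of $X_{t+1}$ given the past depends only on $RB_t$, and the pair $(RB_t,X_{t+1})$ determines $RB_{t+1}$. Conventions are absorbing. A finite chain hits a set almost surely from every state if and only if the set is reachable from every state.

Suppose play converges with capacity $N$. With a larger capacity, the players may draw all their batches from the newest $N$ entries until these form a convention. Sampling the newest $K$ entries then fills the rest of the buffer. ∎

### A.2 Proof of Lemma 2

Let $N=(R+1)K-1$, and call $K$ consecutive equal entries a *block*. Every finite sequence of admissible batches and tie-breaks has positive probability.

From any buffer, let every player reuse the current newest $K$ entries, with the same tie-break, for $K$ periods. This is possible because $N\ge2K-1$. It creates a block of some profile $y$.

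Now realize a schedule from $y$, one block per profile. While a block is being written, the previous $R$ blocks remain in the buffer, because $RK+K-1=N$. Each player can therefore sample the block to which her next action is a best reply.

The last block is a strict equilibrium. Sampling the newest $K$ entries from then on leads to a convention, and Lemma 1 applies. ∎

### A.3 Proof of Lemma 3

Put $R=c+1$. For $k=0,\dots,c-1$, let *lap* $k$ be the list
$$x_{-(c-k)},\dots,x_{-1},\quad x_{p_1},\dots,x_{p_k},\quad x_{p_{k+1}-1}.$$
Each lap has $R$ entries. Concatenate the laps and append $x_\ell$. We check that this is an $R$-schedule.

**Negative indices.** For $k\ge1$, the first entry of lap $k$ is $F$ applied to the first entry of lap $k-1$, which lies $R$ places earlier. Every other negative entry of a lap is $F$ applied to the entry before it.

**Nonnegative indices.** Consider an action in an entry $x_j$ of lap $k$, with $j\ge0$. If its player uses it in $x_0$, it is a best reply to $x_{-1}$, which comes earlier in the lap. Otherwise it was adopted at a novel step $p\le j$, and we use (1).

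- If $x_j$ is the last entry of the lap, then $p<p_{k+1}$. So $p\in\{p_s,p_s+1\}$ for some $s\le k$, and $x_{p_s}$ comes earlier in the lap.
- If $x_j$ is the entry $x_{p_s}$ and $p<p_s$, the same argument gives an earlier entry $x_{p_{s'}}$ with $s'<s$.
- If $x_j$ is the entry $x_{p_s}$ and $p=p_s$, use the entry $R-1$ places earlier. It is $x_{p_s}$ when $s<k$, and $x_{p_k-1}$ when $s=k$.

**The final entry.** The preceding $R$ entries are $x_{-1},x_{p_1},\dots,x_{p_{c-1}},x_{p_c-1}$. By (1) and the hypothesis, every action used on the path is a best reply to one of them. ∎

### A.4 Proof of Lemma 4

We use induction on $r+d$. Start from $j$. If $r=0$ or $P(j)=\emptyset$, only $j$ is reachable. Otherwise let $a=\min P(j)$.

Every element of $V\cap(a,j]$ has $a$ as a parent. Restricting $P$ to this set gives a nested system with at most $d-1$ parents per element. So at most $\binom{r+d-1}{d-1}$ reachable elements exceed $a$.

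A walk that leaves $(a,j]$ lands at $a$ or at some $a'<a$. In the second case it has taken at least two steps, and $a'\in P(a)$ by nestedness. Hence every reachable element that is at most $a$ is reachable from $a$ within $r-1$ steps. There are at most $\binom{r+d-1}{d}$ of these. The two bounds sum to $\binom{r+d}{d}$. ∎

### A.5 Proof of Lemma 5

Let $H=\lfloor\log_2Q\rfloor+1$. For each $h\in[H]$, let $r=q\bmod2^h$. Put $2^h+r$ in $D_q$. If $r\ge2^{h-1}$, also put $2r$ and $2r+1$ in $D_q$. Then $|D_q|\le3H$ and $D_q\subseteq[2,2^{H+1})\subseteq[2,4Q)$.

If $2^{h-1}$ divides $q$, then $r\in\{0,2^{h-1}\}$, and so $2^h\in D_q$. In particular, $2\in D_q$ for all $q$.

The successor of $2r$ is in $D_q$. The successors of $2^h+r$ and $2r+1$ are in $D_{q+1}$ when $r+1<2^h$. If $r+1=2^h$, both successors equal $2^{h+1}$. In that case $h<H$, since $q+1\le Q<2^H$. As $2^h$ divides $q+1$, we get $2^{h+1}\in D_{q+1}$. ∎

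## B. Proof of Theorem 1: General Threshold

### B.1 Upper Bound

If $\ell=0$, a 1-schedule suffices. Otherwise apply Lemma 3 in two ways. Taking $p_s=2s-1$ gives $c=\lfloor\ell/2\rfloor+1$. Taking the $p_s$ to be the novel steps gives $c\le M$. Lemma 2 with $R=c+1$ yields both bounds. ∎

### B.2 Lower Bound (a)

Take $n=L$ players. Each has a safe action $0$, which always pays $2K-1$, and $n$ *colors*. For player $i$, color $c$ pays:

- $2K+1$ if all other players use $c$;
- otherwise $2K$ if the other players using $c$ are exactly $[i-1]$;
- otherwise $0$.

Each monochromatic profile is a strict equilibrium. Consider any profile. If players $2,\dots,n$ share a color, player 1 joins them. Otherwise some color $c$ is unused by these players and is a best reply for player 1. Players $1,\dots,n$ then adopt $c$ in turn. So $L_\Gamma\le n$, and there are no other strict equilibria.

Start from the all-zero buffer. If a color pays $0$ against some entry of a batch, its average payoff is at most $(2K+1)(K-1)/K<2K-1$. So a player can choose a color only if it pays her a positive amount against at least $K$ buffer entries.

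Consider the first time a monochromatic profile is played, say with color $c$. For an entry of the buffer, let $C\ne[n]$ be its set of players using $c$. Color $c$ pays player $i$ a positive amount against this entry only if $C$ is $[i-1]$, $[i]$ or $[n]\setminus\{i\}$. This holds for at most two players $i$. Hence $nK\le2N$. ∎

### B.3 Lower Bound (b)

Take players $1,\dots,r$, where $r=M-1$, and one further *clock* player. All have actions $\{0,1\}$. Let $C\subseteq[r]$ be the set of non-clock players using $1$. The clock earns $1$ if her action equals $|C|\bmod2$, and $0$ otherwise.

For $i\in[r]$, action $0$ pays $1-1/(2K)$. Action $1$ pays $1$ in the following two cases, and $0$ otherwise:

- $C\setminus\{i\}=[r]\setminus\{i\}$;
- $C\setminus\{i\}=[i-1]$ and the clock plays $(i-1)\bmod 2$.

The profile with $C=[r]$ and the correct clock is a strict equilibrium, and it is reachable from every profile. Indeed, if $|C|\ge r-1$, any missing player joins and the clock adjusts. If $C=[j]$ with $j<r$, the clock adjusts and player $j+1$ joins. In all other cases, player $\max C$ switches to $0$, and this repeats until $C$ has the form $[j]$. So the game is weakly acyclic, with a unique strict equilibrium.

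Start from the all-zero buffer and consider the first play with $C=[r]$. Each player in $[r-1]$ needs $K$ buffer entries against which action $1$ pays $1$. An entry with $C=[j]$, $j<r$, can serve only players $j$ and $j+1$, and its clock selects one of them. Any other entry with $C\ne[r]$ can serve only a sole missing player. So each entry serves at most one player in $[r-1]$, and $N\ge(r-1)K=(M-2)K$. ∎

## C. Proof of Theorem 2: Three or More Players

### C.1 Upper Bound

Fix a reference sequence and put $d=n-1\ge2$.

**Parents.** For $j\notin[\ell]$, let $P(j)=\{j-1\}$. For $j\in[\ell]$, let $P(j)$ contain $j-1$ and, for each player $i\ne i_j$, the last step before $j$ at which $i$ moved. Use $-1$ if she has not moved.

By (1), every action of $x_j$ is a best reply to $x_c$ for some $c\in P(j)$. Since consecutive movers differ and $P(1)=\{-1,0\}$, we have $|P(j)|\le d$. Also $P(j)\subseteq P(j-1)\cup\{j-1\}$, so $P$ is nested.

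**Anchors.** Call $a$ an *anchor* if $a\in P(a+2)$. All anchors lie in $[-1,\ell]$. By nestedness, every parent of $j$ other than $j-1$ is an anchor. The *stretch* of an anchor $a$ is the set of integers $j$ for which $a$ is the least anchor with $a\ge j$.

For the least anchor put $P'(a)=\emptyset$. For any other anchor, let $a^-$ be the previous anchor and put
$$P'(a)=\{a^-\}\cup\{c\in P(a^-+2):c<a^-\}.$$
These are sets of anchors. Since $P(a^-+2)$ contains $a^-$ and $a^-+1$, we have $|P'(a)|\le d-1$. For anchors $c$ and $b$,
$$c<b<j,\quad c\in P(j)\quad\Longrightarrow\quad c\in P'(b). \tag{C.1}$$
Indeed, either $c=b^-$, or $c<b^-$ and $b^-+2\le j$, in which case nestedness gives $c\in P(b^-+2)$. Applying (C.1) with $j=a^-+2$ shows that $P'$ is nested on the anchors.

Let $\operatorname{dist}(b,a)$ be the least number of $P'$-steps from $b$ to $a$. We need two facts.

(i) If $j$ is in the stretch of $a$ and $c\in P(j)$ is an anchor, then $\operatorname{dist}(a,c)\le2$. Indeed, either $c=a^-$ or (C.1) applies with $b=a^-$.

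(ii) If $a\le b\le b'$ are anchors, then $\operatorname{dist}(b,a)\le\operatorname{dist}(b',a)$. Indeed, a walk from $b'$ that jumps over $b$ lands in $P'(b)$.

**The schedule.** Fix an integer $Q\ge1$, take the sets of Lemma 5, and put $w=\max\{\lceil L/Q\rceil,4Q\}$. For $\lambda=0,\dots,Q$, let $I_\lambda$ be the integers in $((\lambda-1)w,\lambda w]$. Let $b_\lambda$ be the largest anchor not exceeding $\lambda w$, and put
$$B_\lambda=\{a:\operatorname{dist}(b_\lambda,a)\le2(Q-\lambda)\}.$$
If there is no such anchor, put $B_\lambda=\emptyset$. Define
$$S_\lambda=I_\lambda\cup\{a+2-o:\ a\in B_\lambda,\ o\in D_{Q-\lambda},\ a+2-o\text{ is in the stretch of }a\}.$$
Taking $o=2$ shows that $B_\lambda\subseteq S_\lambda$.

Lap $\lambda$ lists the profiles $x_j$, $j\in S_\lambda$, in increasing order of $j$. Since $w\ge4Q$, we have $S_0=I_0$, so lap $0$ follows $F$. Since $\ell\le Qw$, some lap contains $x_\ell$.

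**Validity.** Let $\lambda\ge1$, $j\in S_\lambda$ and $c\in P(j)$. We claim that $c\in S_\lambda\cup S_{\lambda-1}$. This is clear if $c>(\lambda-2)w$, so assume $c\le(\lambda-2)w$.

*Suppose $c$ is an anchor.* Then $b=b_{\lambda-1}$ exists and $c\le b$. If $j>b$, then $\operatorname{dist}(b,c)\le1$ by (C.1). If $j\le b$, then $j\notin I_\lambda$, so $j$ is in the stretch of some $a\in B_\lambda$, and $a\le b$. Facts (i) and (ii) give $\operatorname{dist}(b,c)\le2(Q-\lambda)+2$. In both cases $c\in B_{\lambda-1}\subseteq S_{\lambda-1}$.

*Suppose $c$ is not an anchor.* Then $c=j-1$ and $j\notin I_\lambda$. Write $j=a+2-o$ as in the definition of $S_\lambda$. Since $o<w$, we have $a\le(\lambda-1)w$, so $a\in B_{\lambda-1}$ by (ii). The index $c=a+2-(o+1)$ is also in the stretch of $a$. Lemma 5 gives $o+1\in D_{Q-\lambda}\cup D_{Q-\lambda+1}$, which proves the claim.

**Size.** The concatenated laps, stopped at $x_\ell$, therefore form an $R$-schedule with $R=2\max_\lambda|S_\lambda|$. Lemma 4 applied to $P'$ gives $|B_\lambda|\le(2Q+1)^{d-1}$. Hence
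$$R\le2w+6(2Q+1)^{d-1}\log_2(2Q).$$
Take $Q=\lceil(L/\ln L)^{1/d}\rceil$. Since $d\ge2$, this gives $R=O_n\big(L^{1-1/d}(\ln L)^{1/d}\big)$. Lemma 2 completes the proof. ∎

### C.2 Lower Bound

**The path.** Fix an integer $Q\ge3$ and put
$$G=Q^{n-2},\qquad h=\lceil Q\ln Q\rceil,\qquad\ell=Gh.$$
For $0\le g<G$, let
$$U(g)=\{\lfloor g/Q^e\rfloor Q^e:\ 0\le e\le n-3\}\setminus\{0\}.$$
Choose movers $i_1,\dots,i_\ell$ in order. For $j\in(gh,(g+1)h]$, choose $i_j$ different from $i_{j-1}$ (if $j\ge2$) and from every $i_{g'h}$ with $g'\in U(g)$. At most $n-1$ players are excluded, so this is possible.

Player $i$ has actions $\{0\}\cup\{j:i_j=i\}$. In the profile $x_j$, each player uses her largest action not exceeding $j$.

Say that $j\in(gh,(g+1)h]$ *requires* the action $j-1$ (if $j\ge2$) and the actions $g'h$ with $g'\in U(g)$. If $g'\in U(g)$, then $g'\in U(g'')$ for all $g''\in[g',g]$. So the mover of step $g'h$ does not move again up to step $j$. Thus every action required by $j$ is used in $x_j$ by a player other than $i_j$.

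**The game.** Action $0$ always pays $1/2$. Action $j$ of player $i$ pays $1$ against $x_{j,-i}$. If it is her largest action, it also pays $1$ against $x_{\ell,-i}$. All other payoffs are $0$.

Then $x_0,\dots,x_\ell$ is a best-reply path. The profile $x_\ell$ is a strict equilibrium. Indeed, an earlier nonzero action $j$ of player $i$ has $x_{j,-i}\ne x_{\ell,-i}$, because another player moves at step $j+1$.

Consider any profile off the path. If some nonzero action pays $1$ against it, switching to that action lands on the path. Otherwise $0$ is every player's best reply, and some player switches to $0$. The path is reached within $n$ steps. So $L_\Gamma\le\ell+n$, and $x_\ell$ is the only strict equilibrium.

**Dependencies in time.** Start from the all-zero buffer. If play converges, action $\ell$ is eventually played, for the first time at $t^*$, say. A nonzero action is a best reply to a batch only if it pays $1$ against at least half of the batch. No entry before $t^*$ contains $\ell$. Therefore:

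> (★) If $j\ge1$ is played at a time $t\le t^*$, then each action required by $j$ is played at least $K/2$ times in $[t-N,t-1]$.

Put $\Lambda=nQ$, $t_0=t^*-2\Lambda N$ and $t_1=t^*-\Lambda N$.

If $Q^e$ divides $g$, with $e\le n-3$ and $Q^e<g\le G$, then $gh$ requires $(g-Q^e)h$. Write $G-g$ in base $Q$ and subtract its terms from $G$, most significant first. This leads from $\ell$ to any $gh$, $1\le g\le G$, in at most $\Lambda$ requirement steps. By (★), every action $gh$ is played in $[t_1,t^*]$.

**Claim.** *For $2\le g\le G$, the actions in $((g-2)h,gh]$ are played at least $(K/2)Q\ln Q$ times in total during $[t_0,t^*]$.*

Start from a play of $gh$ in $[t_1,t^*]$. By (★), we can follow plays of $gh,gh-1,\dots,(g-1)h+1$ backward in time, with gaps of at most $N$.

*Case 1: all these plays occur at time $t_0+N$ or later.* By (★), each of the $h$ actions $(g-1)h,\dots,gh-1$ is played at least $K/2$ times in $[t_0,t^*]$. The claim follows.

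*Case 2: the earliest occurs before $t_0+N$.* Then every $N$ consecutive periods in $[t_0,t_1)$ contain one of these plays, and the action played requires $(g-1)h$.

Fix $0\le o<Q$ and an interval of $(o+2)N$ periods in $[t_0,t_1)$. Take one of these plays in its last $N$ periods and apply (★) $o+1$ times. The action $(g-1)h-o$ is thus played at least $K/2$ times in the interval.

There are $\lfloor\Lambda/(o+2)\rfloor$ disjoint intervals of this length. This number is at least $Q/(o+1)$, because $\Lambda\ge3Q$. Summing over $o$ gives at least $(K/2)Q\ln Q$ plays. Since $Q\le h$, all these actions lie in $((g-2)h,gh]$. This proves the claim.

**Counting.** The ranges in the claim are disjoint for even $g$, and there are $\lfloor G/2\rfloor\ge G/3$ of them. Each period contains $n$ actions. Hence
$$\frac G3\cdot\frac K2\,Q\ln Q\ \le\ n(2\Lambda N+1)\ \le\ 3n^2QN,$$
which gives
$$N\ge\frac{KQ^{n-2}\ln Q}{18n^2}.$$

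For large $L$, take the largest $Q$ with $Q^{n-2}\lceil Q\ln Q\rceil+n\le L$. Then $Q=\Theta_n\big((L/\ln L)^{1/(n-1)}\big)$, and the bound is $\Omega_n(\rho_n(L)K)$. The game does not depend on $K$. The remaining bounded range of $L$ follows from $N^*\ge K$ by decreasing $c_n$. ∎

## D. Proof of Theorem 3: Two Players

### D.1 Upper Bound

Let $N=2K$. From any buffer, player 2 can reuse one batch and play some action $b$ for $K$ periods. Let $a$ be a best reply to $b$. A shortest best-reply path from $(a,b)$ to a strict equilibrium alternates its movers. It gives a sequence of actions that starts at $b$ and alternates between the players. Each action is a best reply to the previous one, and the last two form a strict equilibrium.

Play this sequence in consecutive runs of $K$ periods. During each run, the relevant player samples the previous run. At the end, each of the two equilibrium actions occupies at least $K$ buffer entries.

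Both players can now play their equilibrium actions. Doing so decreases neither count, so they can continue until a convention is reached. ∎

### D.2 Lower Bound

Let $N=2K-2$ and $C=2K^2+1$. Both players have actions $0,\dots,C$. Action $0$ pays $1-1/(2K)$. Action $c\ge1$ pays $1$ against $c-1$, and action $C$ also pays $1$ against $C$. All other payoffs are $0$. Alternating best replies lead from every profile to the unique strict equilibrium $(C,C)$.

Start from the all-zero buffer, and suppose that $C$ is played for the first time at $t^*$. Say that an action of a player is *available* at time $t\le t^*$ if she used it at least $K$ times in $[t-N,t-1]$. Up to time $t^*$, playing $c\ge1$ requires the opponent's action $c-1$ to be available.

Let $I=[\tau,\tau+K-2]$, and suppose that a player's action $c\ge1$ is available at some time in $I$. The buffer at that time contains the periods $[\tau-K,\tau-1]$, and hence both shifted intervals $I-K$ and $I-(K-1)$. Each has $K-1$ periods, while at most $K-2$ buffer entries lack $c$. So $c$ is played in each of them. It follows that the opponent's action $c-1$ is available at some time in each.

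Choose $I$ to contain $t^*$, when some player's action $2K^2$ is available. By induction on $j\le2K^2$, action $2K^2-j$ is available at some time in $I-D$, for every integer $D\in[j(K-1),jK]$. It belongs to the same player for all even $j$.

Take $D=2K^2(K-1)$. Every even $j\in[2K(K-1),2K^2]$ qualifies. So $K+1$ different actions of one player are available at times within an interval of $K-1$ periods. Two of them are available at the same time, which needs $2K>N$ entries.

This contradiction shows that $C$ is never played. By Lemma 1, $N^*(\Gamma,K)\ge2K-1$. ∎
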